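\documentclass[a4paper,12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage[left=3cm,right=2.5cm,bottom=3.5cm,top=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Unbiased equivalence tests for multinomial distributions --
the optimal rate with a random sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of the hypothesis that two multinomial distributions differ by at least a given threshold in some norm. If the norm has a kink on the boundary of the hypotheses, as the maximum- and $L^1$-norm do for three or more classes, every unbiased test with a bounded sample size has constant power. We show that a random sample size $N$ removes this obstacle: for every norm there is a randomized test which is strictly unbiased in finite samples and attains its level at every boundary point. We also determine the cost. In the presence of a kink and under the constraints $(\E N^m)^{1/m}\le\mu_m$, with $(\mu_m)$ non-decreasing, the smallest distance from the null hypothesis at which an unbiased test can guarantee a given power has the exact order $\min\{1,\sum_m (m\mu_m)^{-1/2}\}$. Non-trivial unbiased tests exist if and only if this series converges. For polyhedral norms and large $n$, unbiasedness can be combined with $\E N\le n$, the rate $n^{-1/2}$, and the optimal local asymptotic power of fixed sample tests at all regular boundary points.
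\end{abstract}

\section{Introduction}\label{sec1}

Equivalence tests are used to establish that two distributions are close. For two populations with $k$ classes and probability vectors $p=(p_1,\ldots,p_k)^\top$ and $q=(q_1,\ldots,q_k)^\top$, one chooses a norm and a threshold $\epsilon>0$ and considers
\begin{align}\label{hyp}
H_0:\|p-q\|\ge\epsilon \quad\text{vs.}\quad H_1:\|p-q\|<\epsilon .
\end{align}
Asymptotic tests for smooth distances were developed by \cite{wellek} and \cite{ostr17,ostr18}, and \cite{frey} gave a test with finite sample level for a distance between cumulative distributions. \cite{bdk} treated non-differentiable norms, in particular the maximum- and the $L^1$-norm, by the constrained bootstrap of \cite{dette}. Although the bootstrap distribution is inconsistent for such functionals \citep{fang}, they proved, under conditions on the limit distribution, that their test has pointwise asymptotic level $\alpha$. The level is attained where the norm is differentiable. At a kink the test can be conservative, and it then detects nearby alternatives with probability less than $\alpha$.

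One would like a test without this defect, that is, an \emph{unbiased} test. For a single normal mean with unknown variance such an equivalence test was found by \cite{bhm}. Kinks are a more serious obstacle. \cite{lehmann} showed that in a bivariate normal model there is no non-trivial unbiased test between a quadrant and its complement, and \cite{hirano} proved corresponding impossibility theorems for the estimation of non-differentiable functionals. The bias of the usual tests can be reduced \citep{berger}, and for moment inequalities there are tests which are exact on the boundary, but their power is poor \citep{andrews}. All these results concern a sample of fixed size. Since the work of \cite{stein} it has been known that exact requirements which cannot be met with a fixed sample size can sometimes be met with a random one.

\medskip
{\bf Our contribution:} We determine how random the sample size $N$ has to be for an unbiased test of \eqref{hyp} to exist, and at which rate such a test can detect alternatives. If the moments of $N$ are restricted by $(\E N^m)^{1/m}\le\mu_m$, where $\mu_1\le\mu_2\le\ldots$, both questions are answered by the series
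\begin{align}\label{series}
S(\mu)=\sum_{m=1}^\infty\frac{1}{\sqrt{m\,\mu_m}} .
\end{align}
If it converges, we construct for every norm a randomized test which respects the moment bounds. Its rejection probability is smaller than $\alpha$ for $\|p-q\|>\epsilon$, equal to $\alpha$ for $\|p-q\|=\epsilon$ and larger than $\alpha$ for $\|p-q\|<\epsilon$, without any asymptotic approximation. It has high power at a distance of order $S(\mu)$ from $H_0$. Conversely, if the boundary has a single kink at which all class probabilities are positive, this order cannot be improved by any unbiased sequential test (for $S(\mu)\le 1$), and only tests with constant power remain if $S(\mu)=\infty$.

For tests which merely keep the level, the optimal order is the first term $\mu_1^{-1/2}$ of the series. The same is true for unbiased tests in the Euclidean norm. The remaining terms are therefore the price of non-differentiability. For example, at a kink a non-trivial unbiased test whose sample size has tails of order $\exp(-ct/\log^\kappa t)$ exists if and only if $\kappa>2$. Finally, for polyhedral norms we show that unbiasedness need not cost any asymptotic power at regular boundary points, compared with the best tests whose fixed sample size equals our bound on $\E N$.

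The closest earlier results come from the theory of Bernoulli factories, which asks which functions of the class probabilities can be rejection probabilities of a sequential procedure. For a single coin, essentially all continuous functions occur \citep{keane}, polynomial tails of $N$ correspond to H\"older smoothness \citep{holtz}, and exponential tails correspond to analyticity \citep{nacu}. \cite{taylor} characterizes polynomial tails on products of simplices. The bare existence of an unbiased sequential test can be read off from this theory, and its non-existence under exponential tails is to be expected from it. To our knowledge the threshold between these cases, the rate \eqref{series} and the efficiency result are new.

Several of our tools are borrowed. We use decisions which are eventually correct \citep{cover,dembo} and estimate a telescoping series by one randomly chosen term \citep{mcleish,rhee}. As in \cite{nacu}, \cite{latus} and \cite{koskela}, averaging over subsamples keeps the result in the unit interval. The lower bound combines the complex extension of the power function, as in \cite{nacu}, with a quantitative Denjoy--Carleman theorem of the type proved by \cite{bang}. The efficient test uses a martingale of the kind known from the game-theoretic central limit theorem \citep{shafer} and from tests by betting \citep{martinez}.

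\section{Comparing two multinomial distributions with a random sample size}\label{sec2}

Let $k\ge2$, $\alpha\in(0,1)$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$. The parameter $\vartheta=(p,q)$ ranges over all pairs of probability vectors, and we call it \emph{interior} if its $2k$ coordinates are positive. The difference $\theta=p-q$ lies in $\V=\{x\in\R^k:\sum_i x_i=0\}$. With $|\cdot|$ the Euclidean norm and $e_1,\ldots,e_k$ the unit vectors, put
\[
L=\max\{\|x\|: x\in\V,\ |x|=1\},\qquad b=\max_{i,l}\|e_i-e_l\| .
\]
An interior parameter $\vartheta_0=(p_0,q_0)$ with $\|p_0-q_0\|=\epsilon$ is a \emph{regular boundary point} if the restriction of the norm to $\V$ is differentiable at $\theta_0=p_0-q_0$, and a \emph{kink} otherwise.

A \emph{test} draws independent observations from the two populations, stops after finitely many draws and then decides. The order of sampling, the stopping rule and the decision may depend on the data seen so far and on external randomization. We write $N$ for the larger of the two final sample sizes and $\beta(\vartheta)$ for the probability of rejecting $H_0$. The test is \emph{unbiased} if $\beta\le\alpha$ on $H_0$ and $\beta\ge\alpha$ on $H_1$. It is \emph{strictly unbiased} if
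\[
\operatorname{sgn}\big(\beta(\vartheta)-\alpha\big)=\operatorname{sgn}\big(\epsilon-\|p-q\|\big)\qquad\text{for all }\vartheta ,
\]
where $\operatorname{sgn}0=0$. In particular, such a test is not conservative at any boundary point.

Our procedure depends on a \emph{design}. This consists of integers $1\le n_0\le n_1\le\ldots$ with $n_j\to\infty$ and of positive probabilities $\pi_0,\pi_1,\ldots$ with sum one. Define
\begin{align}\label{tol}
u_j=\one\{n_j>n_{j-1}\}\sqrt{\frac{2}{n_{j-1}}}\Big(L+b\sqrt{\log\frac{2}{\bar\alpha\pi_j}}\Big)\quad(j\ge1),
\qquad U_j=\sum_{i>j}u_i\quad(j\ge0).
\end{align}
Let $\hat\theta_j$ be the difference of the relative frequencies among the first $n_j$ observations from each population. We attach to it the label
\begin{align}\label{label}
\iota_j=\begin{cases}1&\text{if }\|\hat\theta_j\|<\epsilon-U_j,\\ 2&\text{if }\|\hat\theta_j\|>\epsilon+U_j,\\ 0&\text{otherwise,}\end{cases}
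\end{align}
and give the labels the scores $\psi(1)=1-\alpha$, $\psi(2)=-\alpha$ and $\psi(0)=0$. With the weights $w_0=\pi_0$ and $w_j=\pi_j/2$ for $j\ge1$, let $\Psi_{-1}=0$ and
\begin{align}\label{Psi}
\Psi_j=\psi(\iota_j)\sum_{i=0}^j w_i\,\one\{\iota_i=\iota_{i+1}=\ldots=\iota_j\} .
\end{align}
Thus a label contributes to the score as long as all later labels confirm it. The limit of $\Psi_j$ has the sign of $\epsilon-\|p-q\|$ almost surely, but it cannot be observed. Algorithm \ref{alg1} reproduces its expectation from a finite sample.

\begin{algorithm}[H]
\small
\caption{Unbiased equivalence test}\label{alg1}
\begin{enumerate}
\item Draw an index $J$ with $\PP(J=j)=\pi_j$ and put $N=n_J$.
\item Observe independent counts $X\sim{\rm Multi}(N,p)$ and $Y\sim{\rm Multi}(N,q)$.
\item Calculate $\E^*[\Psi_J-\Psi_{J-1}]$, where $\E^*$ is the average over all orderings of two samples with counts $X$ and $Y$.
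\item Reject $H_0$ with probability
\begin{align}\label{test}
\alpha+\frac{1}{\pi_J}\,\E^*[\Psi_J-\Psi_{J-1}] .
\end{align}
\end{enumerate}
\end{algorithm}

\begin{Thm}\label{thm1}
For every norm and every design with $U_0<\infty$, the number \eqref{test} lies in $[0,1]$ and Algorithm \ref{alg1} defines a strictly unbiased test. Moreover,
\[
\beta(\vartheta)\ge\pi_0^2\quad\text{if }\|p-q\|<\epsilon-2U_0,\qquad
\beta(\vartheta)\le\alpha(1-\pi_0^2)\quad\text{if }\|p-q\|>\epsilon+2U_0 .
\]
\end{Thm}

To state the main result, we call a non-decreasing sequence $\mu=(\mu_m)_{m\ge1}$ in $[2,\infty]$ with $\mu_1<\infty$ a \emph{budget}. A test \emph{meets} the budget if
\[
\sup_\vartheta\big(\E_\vartheta N^m\big)^{1/m}\le\mu_m\qquad\text{for all }m\ge1 .
\]
Terms with $\mu_m=\infty$ contribute zero to \eqref{series}. Fix a type II error $\gamma\in(0,1-\alpha)$. The \emph{separation} of a test is
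\[
\inf\big\{\Delta\ge0:\ \beta(\vartheta)\ge1-\gamma\ \text{ whenever }\ \|p-q\|<\epsilon-\Delta\big\},
\]
which is always at most $\epsilon$. Let $\Delta^*(\mu)$ be the infimum of the separations of all unbiased tests which meet $\mu$.

\begin{Thm}\label{thm2}
Let $\mu$ be a budget.

(a) If $S(\mu)<\infty$, then for every norm there is a design with $U_0<\infty$ for which Algorithm \ref{alg1} meets $\mu$ and has separation at most
\begin{align}\label{upper}
\frac{20\,L}{\sqrt{\mu_1}}+40\,b\sqrt{\log\frac{512}{\bar\alpha\gamma}}\;S(\mu).
\end{align}

(b) If there is a kink and $S(\mu)=\infty$, then every unbiased test which meets $\mu$ satisfies $\beta\equiv\alpha$.

(c) If there is a kink, then
\[
c\,\min\{1,S(\mu)\}\ \le\ \Delta^*(\mu)\ \le\ C\,\min\{1,S(\mu)\},
\]
where $c,C>0$ depend only on $k$, the norm, $\epsilon$, $\alpha$ and $\gamma$.
\end{Thm}

The lower bound holds for all sequential tests, whereas the sample size of Algorithm \ref{alg1} is independent of the data. Looking at the data before deciding when to stop can therefore improve only the constant. The proof of (b) uses unbiasedness only near the kink. Hence every level $\alpha$ test with a fixed sample size and non-constant power has power below $\alpha$ at alternatives arbitrarily close to each kink.

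Theorem \ref{thm2} concerns rates. For polyhedral norms, that is, maxima of finitely many linear functions, we also obtain the optimal local power at regular points. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(\alpha)$. At a regular boundary point $(p,q)$, where the norm has the gradient $a\in\V$, put
\[
\sigma^2=\sum_{i}p_ia_i^2-\Big(\sum_i p_ia_i\Big)^2+\sum_{i}q_ia_i^2-\Big(\sum_i q_ia_i\Big)^2>0 .
\]

\begin{Thm}\label{thm3}
Assume that the norm is polyhedral, and let $1=\lambda_1\le\lambda_2\le\ldots\le\infty$ satisfy $S(\lambda)<\infty$. For all sufficiently large $n$ there are tests, with power functions $\beta_n$, which have the following properties.

(a) The $n$th test is strictly unbiased and meets the budget $(n\lambda_m)_{m\ge1}$. In particular, $\E_\vartheta N\le n$ for all $\vartheta$.

(b) Its separation is at most $C/\sqrt n$, where $C$ does not depend on $n$.

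(c) If $\vartheta_n=(p^{(n)},q^{(n)})$ converges to a regular boundary point and $\sqrt n\,(\epsilon-\|p^{(n)}-q^{(n)}\|)\to h\in\R$, then
\[
\PP_{\vartheta_n}(N\le n)\to1\qquad\text{and}\qquad\beta_n(\vartheta_n)\to\Phi(z_\alpha+h/\sigma).
\]
\end{Thm}

Along alternatives of the form $\vartheta_0+v/\sqrt n$, no sequence of level $\alpha$ tests with $n$ observations per population has a limiting power larger than the limit in (c); see Theorem 15.4 in \cite{vaart} and, for equivalence hypotheses, \cite{romano}.

\begin{ex}\label{ex1}
Let $k\ge3$ and consider the maximum norm with $\epsilon\in(0,1)$ or the $L^1$-norm with $\epsilon\in(0,2)$. Put $t=\epsilon$ in the first case and $t=\epsilon/2$ in the second. Let $p_0$ and $q_0$ be obtained from the uniform distribution of total mass $1-t$ by adding the mass $t$ to the first and to the second class, respectively. Then $\theta_0=t(e_1-e_2)$, and for small $|x|$
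\[
\|\theta_0+x(e_1-e_3)\|_1=2\,\|\theta_0+x(e_1-e_3)\|_\infty=2t+2\max\{x,0\}.
\]
So there is a kink, and all three theorems apply.

For the maximum norm we have $L\le1$ and $b=1$, and for the $L^1$-norm $L\le\sqrt k$ and $b=2$. Restricting a test to distributions on the first three classes shows that the lower bound for $k=3$ holds for every $k\ge3$. Thus, with constants depending only on $\epsilon$, $\alpha$ and $\gamma$, and for $S(\mu)\le1$,
\begin{align*}
c\,S(\mu)&\le\Delta^*(\mu)\le C\,S(\mu)&&\text{for }\|\cdot\|_\infty,\\
c\,S(\mu)&\le\Delta^*(\mu)\le C\big(S(\mu)+\sqrt{k/\mu_1}\big)&&\text{for }\|\cdot\|_1 .
\end{align*}
The first line is sharp uniformly in the number of classes. We do not claim that the dependence on $k$ in the second line is optimal.
\end{ex}

\section{Finite sample properties}\label{sec3}

Theorems \ref{thm1} and \ref{thm2} are not asymptotic, so their consequences can be evaluated directly. Table \ref{tab1} lists some budgets.

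\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
restriction on $N$ & $\mu_m$ & order of $S(\mu)$\\
\hline
bounded & $n$ & $\infty$\\
exponential tails & $nm$ & $\infty$\\
nearly exponential tails, $0\le\kappa\le2$ & $nm\log^\kappa(em)$ & $\infty$\\
nearly exponential tails, $2<\kappa\le3$ & $nm\log^\kappa(em)$ & $1/((\kappa-2)\sqrt n)$\\
first $K$ moments only & $n$ for $m\le K$, otherwise $\infty$ & $\sqrt{K/n}$\\
\hline
\end{tabular}
\caption{\it The series \eqref{series} for several budgets.}\label{tab1}
\end{table}

For $\kappa\ge0$, a bound
\begin{align}\label{tail}
\sup_\vartheta\PP_\vartheta(N>t)\le C\exp(-ct/\log^\kappa t),\qquad t\ge2,
\end{align}
holds for some $c,C>0$ if and only if the test meets the budget $\mu_m=nm\log^\kappa(em)$ for some $n$. One direction follows by integrating the tail, and the other from Markov's inequality with $m$ of order $t/\log^\kappa t$. Consequently, if there is a kink, an unbiased test with non-constant power and a tail bound of the form \eqref{tail} exists if and only if $\kappa>2$. The last row of the table shows how a fixed sample size is approached: bounding the first $K$ moments of $N$ by those of the constant $n$ costs a factor of order $\sqrt K$ in the separation, for $K\le n$.

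Both the kink and the requirement of unbiasedness matter here. If only the level has to be kept, the test with $n=\lfloor\mu_1\rfloor$ observations which rejects when the estimated norm is below $\epsilon-C/\sqrt n$ has separation $O(\mu_1^{-1/2})$ by Chebyshev's inequality. For the Euclidean norm the same order is attained by a strictly unbiased test with a fixed sample size; see the remark after Lemma \ref{lem5}. If the boundary contains an interior parameter, this order is optimal by Lemma \ref{lem2} with $m=1$.

As a numerical illustration take the maximum norm, $\alpha=0.05$, $n_j=4^jn$ and $\pi_j=100^{-j}$ for $j\ge1$. Then $\PP(N=n)=98/99$ and $\E N<1.04\,n$. By Jensen's inequality,
\[
U_0\le\sqrt{\frac2n}\sum_{j\ge1}2^{1-j}\Big(1+\sqrt{\log(40\cdot100^j)}\Big)
\le\sqrt{\frac8n}\Big(1+\sqrt{\log(4\cdot10^5)}\Big)<\frac{13}{\sqrt n}.
\]
For any number of classes, this test rejects with probability exactly $0.05$ on the whole boundary, and with probability at least $0.97$ if $\|p-q\|_\infty<\epsilon-26/\sqrt n$.

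These constants have not been optimized. We have not carried out simulations and make no claim that the tests are more powerful than the constrained bootstrap in small samples. The tests are randomized, and their properties hold on average over $N$. Tests constructed for the sake of unbiasedness have been criticized by \cite{perlman}. Theorem \ref{thm2} says what has to be accepted by anyone who asks for this property at a kink.

\section{Appendix: Proofs of Theorems \ref{thm1}--\ref{thm3}}\label{sec4}

Throughout, $\xi_i\in\V$ is the difference of the indicator vectors of the $i$th observations from the two populations. Thus $\E\xi_i=\theta$, $|\xi_i|^2\le2$, $\|\xi_i\|\le b$, and $\hat\theta_j$ is the mean of $\xi_1,\ldots,\xi_{n_j}$.

\subsection{Proof of Theorem \ref{thm1}}

We begin with a more general lemma, which is also needed for Theorem \ref{thm3}. Fix a design with $U_0<\infty$. Let $O_\iota$ be finitely many disjoint open subsets of $\V$, indexed by labels $\iota\neq0$, with scores $\psi(\iota)\in[-\alpha,1-\alpha]$, and let $\psi(0)=0$. Consider the balls
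\[
B_j=\{x\in\V:\|x-\hat\theta_j\|\le U_j\}.
\]
Put $\iota_j=\iota$ if $B_j\subset O_\iota$, and $\iota_j=0$ if there is no such label. Similarly, let $\iota(\theta)$ be the label of the set containing $\theta$, and $\iota(\theta)=0$ if there is none. Define $\Psi_j$ by \eqref{Psi}.

\begin{Lem}\label{lem1}
With these labels and scores, the number \eqref{test} lies in $[0,1]$, and Algorithm \ref{alg1} rejects with probability
\begin{align}\label{power}
\alpha+\psi(\iota(\theta))\,W(\vartheta),
\end{align}
where $W(\vartheta)\in(0,1]$ does not depend on the scores. There is an event $G\subset\{\theta\in B_0\}$ such that
\begin{align}\label{Wbound}
\PP_\vartheta(G)\ge\pi_0\qquad\text{and}\qquad W(\vartheta)\ge\pi_0\,\PP_\vartheta(G,\ \iota_0\ne0).
\end{align}
\end{Lem}

\begin{proof}
For $j\ge1$ let $A_j=\{\|\hat\theta_j-\hat\theta_{j-1}\|>u_j\}$. Let $\PP_j^*$ and $\E_j^*$ denote conditioning on the two count vectors of the first $n_j$ observations, which is the averaging used in step 3 if $J=j$. We first show that, for all values of the counts,
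\begin{align}\label{conc}
\PP^*_j(A_j)\le\bar\alpha\pi_j/2 .
\end{align}
This is trivial if $n_j=n_{j-1}$. Otherwise put $r=n_{j-1}$ and condition in addition on the unordered collection of the first $n_j$ pairs of observations. Then $\hat\theta_{j-1}$ is the mean of $r$ draws without replacement from a population with mean $\hat\theta_j$. The conditional expectation of $|\hat\theta_{j-1}-\hat\theta_j|^2$ is at most $2/r$, so that of $Z=\|\hat\theta_{j-1}-\hat\theta_j\|$ is at most $L\sqrt{2/r}$. Exchanging two items in the random order changes $Z$ by at most $2b/r$. Hence, if the $r$ draws are revealed one at a time, each increment of the Doob martingale of $Z$ ranges over an interval of length at most $2b/r$. By the Azuma--Hoeffding inequality, $Z$ exceeds $L\sqrt{2/r}+t$ with conditional probability at most $\exp(-rt^2/(2b^2))$. In view of \eqref{tol} this gives \eqref{conc}.

For $J=0$ the number \eqref{test} equals $\alpha+\psi(\iota_0)\in[0,1]$. For $j\ge1$ we have
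\[
\Psi_j-\Psi_{j-1}=w_j\psi(\iota_j)-\Psi_{j-1}\one\{\iota_j\ne\iota_{j-1}\}.
\]
Outside $A_j$ we have $B_j\subset B_{j-1}$, because $U_{j-1}=u_j+U_j$. In this case either $\iota_j=\iota_{j-1}$, or $\iota_{j-1}=0$ and therefore $\Psi_{j-1}=0$. As $|\Psi_{j-1}|\le1$, the last term is bounded in absolute value by $\one_{A_j}$. By \eqref{conc}, for $J=j$ the number \eqref{test} differs by at most $\bar\alpha/2$ from $\alpha+\psi(\iota_j)/2\in[\alpha/2,(1+\alpha)/2]$. So it lies in $[0,1]$.

Since $J$ is independent of the observations, the rejection probability is
\[
\alpha+\sum_{j\ge0}\E_\vartheta\,\E_j^*[\Psi_j-\Psi_{j-1}]=\alpha+\lim_{j\to\infty}\E_\vartheta\Psi_j .
\]
By \eqref{conc} and the Borel--Cantelli lemma, almost surely only finitely many $A_j$ occur. The closed balls $B_j$ are then eventually nested. Since $\hat\theta_j\to\theta$ and $U_j\to0$, they eventually contain $\theta$ and shrink to this point. Therefore
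\[
\tau=\min\{i:\ \iota_j=\iota(\theta)\text{ for all }j\ge i\}
\]
is almost surely finite, and $\Psi_j\to\psi(\iota(\theta))\sum_{i\ge\tau}w_i$. Dominated convergence yields \eqref{power} with $W(\vartheta)=\E_\vartheta\sum_{i\ge\tau}w_i$.

Finally, let $G$ be the event that no $A_j$ occurs. Then $\PP_\vartheta(G)\ge1-\sum_{j\ge1}\pi_j=\pi_0$. On $G$ all balls are nested and, after discarding a null set, contain $\theta$. If in addition $\iota_0\neq0$, then $\tau=0$. This proves \eqref{Wbound}.
\end{proof}

For Theorem \ref{thm1} take $O_1=\{x\in\V:\|x\|<\epsilon\}$ and $O_2=\{x\in\V:\|x\|>\epsilon\}$. The labels are then those in \eqref{label}, and \eqref{power} shows that the test is strictly unbiased. If $\big|\|\theta\|-\epsilon\big|>2U_0$, then $\theta\in B_0$ implies $\iota_0\ne0$. Hence $W(\vartheta)\ge\pi_0^2$ by \eqref{Wbound}, which gives both bounds for $\beta$. \hfill$\Box$

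\subsection{Proof of Theorem \ref{thm2}}

Put $s_i=(2^i/\mu_{2^i})^{1/2}$ for $i\ge0$. The terms of \eqref{series} are non-increasing, so Cauchy condensation gives
\begin{align}\label{cond}
S(\mu)\le\sum_{i\ge0}s_i\le2S(\mu).
\end{align}

\begin{proof}[Proof of part (a)]
Define $\nu_j=\min_{0\le i\le j}4^{j-i}\mu_{2^i}$. This sequence is finite and non-decreasing, $\nu_0=\mu_1\ge2$, and by \eqref{cond}
\begin{align}\label{nusum}
\sum_{j\ge0}\sqrt{2^j/\nu_j}\le\sum_{j\ge0}\sum_{i\le j}2^{-(j-i)/2}s_i\le7S(\mu).
\end{align}
In particular $\nu_j\to\infty$. Let $n_j$ be the power of two in $(\nu_j/4,\nu_j/2]$, let $\pi_j=\gamma\,16^{-2^j}$ for $j\ge1$, and let $\pi_0=1-\sum_{j\ge1}\pi_j$. Then $\pi_0^2\ge1-\gamma$.

To check the budget, let $2^i\le m<2^{i+1}$. We have $\nu_j\le\mu_m$ for $j\le i$. For $l\ge1$ we have $\nu_{i+l}\le4^l\mu_m$ and $\pi_{i+l}\le4^{-m2^l}$. Thus
\[
\E N^m\le(\mu_m/2)^m\Big(1+\sum_{l\ge1}4^{m(l-2^l)}\Big)\le2\,(\mu_m/2)^m\le\mu_m^m .
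\]
Next put $\Lambda=\log(512/(\bar\alpha\gamma))$, so that $\log(2/(\bar\alpha\pi_j))\le2^{j-1}\Lambda$ for $j\ge1$. The numbers $n_{j-1}$ for which $u_j\ne0$ are distinct powers of two. Together with \eqref{nusum} this gives
\begin{align}\label{U0}
U_0\le\frac{L\sqrt{2/n_0}}{1-2^{-1/2}}+b\sqrt{8\Lambda}\sum_{j\ge0}\sqrt{2^j/\nu_j}
\le\frac{10\,L}{\sqrt{\mu_1}}+20\,b\sqrt\Lambda\,S(\mu).
\end{align}
By Theorem \ref{thm1} the separation is at most $2U_0$, which proves \eqref{upper}.
\end{proof}

The lower bounds rest on three lemmas. The budget controls the derivatives of $\beta$, unbiasedness forces all of them to vanish at a kink, and a function with these two properties can leave its initial value only slowly. We write $\partial_v$ for the derivative in a direction $v\in\V\times\V$.

\begin{Lem}\label{lem2}
Suppose that a test meets $\mu$ and that $\mu_m<\infty$. Then $\beta$ is $m$ times continuously differentiable on the set of interior parameters. If $|v|=1$ and all coordinates of $\vartheta$ are at least $2\rho>0$, then
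\[
|\partial_v^m\beta(\vartheta)|\le K_m^m,\qquad\text{where }K_m=\frac{20}{\rho}\sqrt{m(m+\mu_m)} .
\]
\end{Lem}

\begin{proof}
Let $t_l=2^l\mu_m$, $I_0=[0,t_0]$ and $I_l=(t_{l-1},t_l]$ for $l\ge1$. Then $\beta=\sum_{l\ge0}P_l$, where $P_l(\vartheta)$ is the probability of rejecting with $N\in I_l$. Summing over the possible sequences of observations shows that $P_l$ is a polynomial in the $2k$ coordinates of $\vartheta$ with non-negative coefficients and degree at most $2t_l$. By Markov's inequality, $P_l\le2^{(1-l)m}$ on the parameter space.

Let $z=x+\mathrm{i}y$ be a complex number with $|z|\le\rho$. Then $\vartheta+xv$ is a parameter with coordinates at least $\rho$, and for every coordinate
\[
|\vartheta_j+zv_j|\le(\vartheta_j+xv_j)\,(1+y^2/\rho^2)^{1/2}.
\]
As the coefficients are non-negative, it follows that
\[
|P_l(\vartheta+zv)|\le e^{t_ly^2/\rho^2}P_l(\vartheta+xv)\le e^{t_l|z|^2/\rho^2}\,2^{(1-l)m}.
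\]
We apply Cauchy's estimate on the circle of radius $\rho\sqrt{m/(m+t_l)}$ and use $m!\le m^m$ and $m+t_l\le2^l(m+\mu_m)$. This yields
\[
|\partial_v^mP_l(\vartheta)|\le\Big(\frac{2e}{\rho}\sqrt{m(m+\mu_m)}\Big)^m\,2^{-lm/2}.
\]
The same circle gives summable bounds for the derivatives of lower order. Mixed partial derivatives are linear combinations of directional derivatives of the same order, so $\sum_lP_l$ converges locally in $C^m$. Summing over $l$ and noting that $2e/(1-2^{-1/2})<20$ completes the proof.
\end{proof}

\begin{Lem}\label{lem3}
Let $\vartheta_0$ be a kink. Suppose that in a neighbourhood of $\vartheta_0$ the function $\beta$ is $M$ times continuously differentiable and satisfies $\beta\le\alpha$ on $H_0$ and $\beta\ge\alpha$ on $H_1$. Then $\beta-\alpha$ and all its derivatives up to order $M$ vanish at $\vartheta_0$.
\end{Lem}

\begin{proof}
Let $D\subset\V$ be the subdifferential at $\theta_0$ of the norm restricted to $\V$. The directional derivative of $\|p-q\|$ at $\vartheta_0$ in the direction $v=(v',v'')$ is the continuous function $d(v)=\max_{a\in D}a^\top(v'-v'')$, and $a^\top\theta_0=\epsilon$ for all $a\in D$.

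Let $0\le m\le M$, and assume that all derivatives of $\beta-\alpha$ of order less than $m$ vanish at $\vartheta_0$. Then
\[
Q(v)=\lim_{t\downarrow0}t^{-m}\big(\beta(\vartheta_0+tv)-\alpha\big)
\]
is a homogeneous polynomial of degree $m$. By assumption, $Q\ge0$ on $\{d<0\}$ and $Q\le0$ on $\{d>0\}$. To complete the induction it suffices to find a non-empty open set on which $Q=0$.

Suppose that $m$ is even. The open set $\{d<0\}$ contains $(-\theta_0,0)$. On this set $d(-v)\ge-d(v)>0$, and hence $0\le Q(v)=Q(-v)\le0$.

Suppose that $m$ is odd. At a kink, $D$ has two distinct elements $a$ and $\tilde a$. They are linearly independent, because $a^\top\theta_0=\tilde a^\top\theta_0\ne0$. Choose $x\in\V$ with $a^\top x>0>\tilde a^\top x$. The open set $\{v: d(v)>0,\ d(-v)>0\}$ contains $(x,0)$. On this set $Q(v)\le0$ and $-Q(v)=Q(-v)\le0$.
\end{proof}

\begin{Lem}\label{lem4}
Let $m\ge1$ and $K>0$, and let $F$ be $m$ times continuously differentiable on $(-\infty,T]$ with $|F^{(m)}|\le K^m$. Put $A(x)=\sup\{|F(y)|:y\le\min\{x,T\}\}$. Then
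\[
A(x)\le22^{-2m}\qquad\text{implies}\qquad A\Big(x+\frac{m}{240K}\Big)\le22^{-m}.
\]
\end{Lem}

\begin{proof}
Let $h=1/(240K)$ and $x<y\le\min\{x+mh,T\}$. We interpolate $F$ at the nodes $x-jh$, $0\le j<m$, all of which are within the distance $2mh$ of $y$. The absolute values of the Lagrange polynomials at $y$ sum to at most
\[
\sum_{j=0}^{m-1}\frac{(2m)^{m-1}}{j!\,(m-1-j)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m ,
\]
and the interpolation error is at most $(2mhK)^m/m!\le(e/120)^m$. Hence
\[
|F(y)|\le(4e/22^2)^m+(e/120)^m\le2\cdot44^{-m}\le22^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Consider an unbiased test which meets $\mu$, and a kink $\vartheta_0$. Let $|v|=1$, and suppose that all coordinates of $\vartheta_0+xv$ are at least $2\rho>0$ for $0\le x\le T$. Define $F(x)=\beta(\vartheta_0+xv)-\alpha$ on $[0,T]$ and $F(x)=0$ for $x<0$. By Lemmas \ref{lem2} and \ref{lem3}, whenever $\mu_m<\infty$ the function $F$ is $m$ times continuously differentiable on $(-\infty,T]$, with $|F^{(m)}|\le K_m^m$. For $m=2^i$ we have
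\[
\frac{m}{240K_m}=\frac{\rho}{4800}\sqrt{\frac{m}{m+\mu_m}}\ge10^{-4}\rho\,\min\{1,s_i\}.
\]
Fix $l\ge0$ and let $I\ge l$ satisfy $\mu_{2^I}<\infty$. Starting from $A(0)=0$, we apply Lemma \ref{lem4} successively with $m=2^I,2^{I-1},\ldots,2^l$. Since $I$ is arbitrary, $F$ is continuous and $s_i=0$ whenever $\mu_{2^i}=\infty$, we obtain
\begin{align}\label{flat}
|F(x)|\le22^{-2^l}\qquad\text{for }\ 0\le x\le\min\Big\{T,\ 10^{-4}\rho\sum_{i\ge l}\min\{1,s_i\}\Big\}.
\end{align}
If there is no such $I$, the sum is zero and \eqref{flat} holds because $F(0)=0$.

If $S(\mu)=\infty$, then by \eqref{cond} the sum in \eqref{flat} diverges for every $l$, and so $F(T)=0$. Every interior parameter other than $\vartheta_0$ is the endpoint of a segment of the above kind. Thus $\beta=\alpha$ at all interior parameters. Because $\PP_\vartheta(N>t)\le\mu_1/t$, the function $\beta$ is a uniform limit of polynomials on the whole parameter space. It is therefore continuous, and (b) follows.

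The upper bound in (c) follows from (a), from $\mu_1^{-1/2}\le S(\mu)$ and from $\Delta^*(\mu)\le\epsilon$. For the lower bound let $3\rho$ be the smallest coordinate of $\vartheta_0$, and take $v=(-\theta_0/|\theta_0|,0)$ and $T=\min\{\rho,|\theta_0|\}$. At the parameter $\vartheta_0+xv$ we have $\|p-q\|=\epsilon-\epsilon x/|\theta_0|$. Fix $l$ with $22^{-2^l}<1-\alpha-\gamma$ and put
\[
x_1=\min\Big\{T,\ 10^{-4}\rho\,\min\Big\{1,\sum_{i\ge l}s_i\Big\}\Big\},\qquad
x_2=\min\big\{T,\ 22^{-2^l}/K_1\big\}.
\]
The power is smaller than $1-\gamma$ at $x_1$ by \eqref{flat}, and at $x_2$ because $|F(x)|\le K_1x$. So the separation is at least $\epsilon\max\{x_1,x_2\}/|\theta_0|$. Now $K_1\le25/(\rho s_0)$. Moreover, \eqref{cond} and $s_i\le2^{i/2}s_0$ give $S(\mu)\le2^ls_0+\sum_{i\ge l}s_i$. Hence $\max\{x_1,x_2\}\ge c\min\{1,S(\mu)\}$ with $c>0$ depending only on $\vartheta_0$ and $l$. This proves (c).
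\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

We first treat a single linear hypothesis, for which a fixed sample size is sufficient.

\begin{Lem}\label{lem5}
Let $B>0$. For all sufficiently large $n$ there are measurable functions $\phi_n:[-B,B]^n\to[0,1]$ such that the following holds for $\phi_n=\phi_n(\zeta_1,\ldots,\zeta_n)$, where the $\zeta_i$ are independent with a common law on $[-B,B]$ which may depend on $n$.
\begin{enumerate}
\item[(i)] $\E\phi_n-\alpha$ has the same sign as $\E\zeta_1$.
\item[(ii)] If $\sqrt n\,\E\zeta_1\to h\in\R$ and $\operatorname{Var}\zeta_1\to\sigma^2>0$, then $\E\phi_n\to\Phi(z_\alpha+h/\sigma)$.
\item[(iii)] If $\sqrt n\,\E\zeta_1\to\infty$, then $\E\phi_n\to1$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $r=\lceil\sqrt n\rceil$, $\eta=n^{-1/10}$ and $\hat\sigma^2=\eta+r^{-1}\sum_{i\le r}\zeta_i^2$. For $1\le i\le n-r$ define
\[
y_i=\frac{\zeta_{r+i}}{\hat\sigma\sqrt n},\qquad x_i=\sum_{l\le i}y_l,\qquad t_i=\sum_{l\le i}y_l^2 ,
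\]
and let $x_0=t_0=0$. Let $M$ be the first $i$ with $t_i>1$, and $M=n-r$ if there is none. The function
\[
g(x,t)=\Phi\Big(\frac{\sqrt{1+\eta}\,z_\alpha+x}{\sqrt{1+\eta-t}}\Big)
\]
satisfies $g(0,0)=\alpha$, $g_x>0$ and $g_{xx}+2g_t=0$. We set
\[
\phi_n=\alpha+(1-\eta)\sum_{i\le M}g_x(x_{i-1},t_{i-1})\,y_i .
\]
To see that $\phi_n\in[0,1]$, note that $|y_i|\le B/\sqrt{\eta n}\le\sqrt{\eta/2}$ for large $n$. For $t\le1$, the map $y\mapsto g(x+y,t+y^2)$ has first derivative $g_x(x,t)$ and second derivative zero at $y=0$. For $t\le1+\eta/2$ we have $|\partial_x^j\partial_t^lg|\le C_{j,l}\,\eta^{-j/2-l}$, so the third derivative of this map is $O(\eta^{-3/2})$ for $|y|\le\sqrt{\eta/2}$. As $\sum_{i\le M}|y_i|^3\le2B/\sqrt{\eta n}$, Taylor's formula gives
\begin{align}\label{hedge}
\phi_n=\eta\alpha+(1-\eta)\,g(x_M,t_M)+O(\eta^{-2}n^{-1/2})
\end{align}
uniformly on $[-B,B]^n$. The remainder is $o(\eta)$, and the other terms add up to a number in $[\eta\alpha,1-\eta(1-\alpha)]$. Hence $\phi_n\in[0,1]$ for large $n$.

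The variables $\one\{i\le M\}$, $x_{i-1}$, $t_{i-1}$ and $\hat\sigma$ are determined by the observations before $\zeta_{r+i}$. Therefore
\[
\E\phi_n-\alpha=\E\zeta_1\cdot(1-\eta)\,\E\sum_{i\le M}\frac{g_x(x_{i-1},t_{i-1})}{\hat\sigma\sqrt n},
\]
which proves (i).

Uniformly in the law of $\zeta_1$, Chebyshev's inequality gives
\[
\hat\sigma^2=\E\zeta_1^2+\eta+O_\PP(n^{-1/4}),\qquad \frac1n\sum_{i>r}\zeta_i^2=\E\zeta_1^2+O_\PP(n^{-1/2}).
\]
So $t_{n-r}\le1$ and $M=n-r$ with probability tending to one. In case (ii), $t_M\to1$ in probability, and $x_M$ converges in distribution to $N(h/\sigma,1)$ by Lindeberg's theorem. Thus $\E g(x_M,t_M)\to\Phi(z_\alpha+h/\sigma)$. In case (iii), $x_M\to\infty$ in probability because $\hat\sigma$ is bounded, and so $\E g(x_M,t_M)\to1$. Both assertions now follow from \eqref{hedge}.
\end{proof}

A subsequence argument turns (iii) into a uniform statement: there is a constant $C$ such that for all large $n$
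\begin{align}\label{unif}
\E\zeta_1\ge C/\sqrt n\qquad\text{implies}\qquad\E\phi_n\ge1-\gamma/2 .
\end{align}
We remark that the variables $\zeta_i=\epsilon^2-\xi_{2i-1}^\top\xi_{2i}$ have mean $\epsilon^2-|\theta|^2$. For the Euclidean norm, Lemma \ref{lem5} thus provides a strictly unbiased test with fixed sample size and separation $O(n^{-1/2})$, as stated in Section \ref{sec3}.

\medskip
We now construct the test of Theorem \ref{thm3}. Write $\|x\|=\max_{a\in\mathcal A}a^\top x$ for $x\in\V$, with a finite set $\mathcal A\subset\V\setminus\{0\}$. Let $O_a$ be the open set on which $a$ is the only maximizer. The union of these disjoint sets is the set of points of differentiability. Put $n'=\lfloor n-\sqrt n\rfloor$. There are three ingredients.
\begin{itemize}
\item A pilot sample of size $n_J$, with labels defined by the sets $O_a$ as in Lemma \ref{lem1}. Its design is that from the proof of Theorem \ref{thm2}(a) for the budget $(\sqrt n\lambda_m)$, with $\gamma$ replaced by $1/n$. Thus $\pi_0^2\ge1-1/n$, and $U_0=O(n^{-1/4}\sqrt{\log n})$ by \eqref{U0}.
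\item For each $a\in\mathcal A$ the test $\phi^{a}$ of Lemma \ref{lem5}, applied to $\zeta_i=\epsilon-a^\top\xi_i$ for $n'$ new pairs of observations. We write $\beta^a(\vartheta)=\E_\vartheta\phi^a$.
\item The test of Theorem \ref{thm2}(a) for the budget $(n'\lambda_m)$, with $\gamma$ replaced by $\gamma/2$. We denote its power function by $\beta^0$.
\end{itemize}
First draw $J$ and the pilot sample. If $J=0$ and $\iota_0=0$, apply the third ingredient to new observations. Otherwise take $n'$ new pairs, calculate all $\phi^a$ from them, and reject with probability \eqref{test}, evaluated for the pilot sample with the scores $\psi(a)=\phi^a-\alpha$.

In the first case the rule \eqref{test} would have rejected with probability $\alpha$. Applying Lemma \ref{lem1} conditionally on the scores, which are independent of the pilot sample, we therefore obtain
\begin{align}\label{glue}
\beta_n(\vartheta)-\alpha=W(\vartheta)\sum_{a\in\mathcal A}\one\{\theta\in O_a\}\big(\beta^a(\vartheta)-\alpha\big)
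+\pi_0\,\PP_\vartheta(\iota_0=0)\big(\beta^0(\vartheta)-\alpha\big).
\end{align}
If $\theta$ lies in no $O_a$, then $G\subset\{\iota_0=0\}$. Together with \eqref{Wbound}, this shows that for every $\vartheta$ the non-negative weights in \eqref{glue} have a sum of at least $\pi_0\PP_\vartheta(G)\ge1-1/n$.

\smallskip
\emph{Part (a).} For $\theta\in O_a$ we have $\E\zeta_1=\epsilon-\|\theta\|$. By Lemma \ref{lem5}(i) and Theorem \ref{thm1}, every difference with a positive weight in \eqref{glue} has the sign of $\epsilon-\|\theta\|$. So the test is strictly unbiased. Its sample size is $N=n_J+N'$. Given the pilot stage, $N'$ is either $n'$ or the sample size of a test which meets $(n'\lambda_m)$. By Minkowski's inequality,
\[
(\E_\vartheta N^m)^{1/m}\le\sqrt n\lambda_m+n'\lambda_m\le n\lambda_m .
\]

\emph{Part (b).} Let $\|\theta\|<\epsilon-C/\sqrt n$ with a sufficiently large $C$. By \eqref{unif} and \eqref{upper}, every difference with a positive weight in \eqref{glue} is at least $1-\gamma/2-\alpha$. Hence $\beta_n(\vartheta)\ge1-\gamma/2-1/n\ge1-\gamma$ for large $n$.

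\smallskip
\emph{Part (c).} The limit of $\theta_n=p^{(n)}-q^{(n)}$ lies in the set $O_a$ which belongs to the gradient $a$. Since $U_0\to0$, the closed ball of radius $2U_0$ around $\theta_n$ is contained in $O_a$ for large $n$, and then $G\subset\{\iota_0=a\}$. By \eqref{Wbound} we get $W(\vartheta_n)\to1$ and $\PP_{\vartheta_n}(\iota_0=0)\to0$. As $\pi_0\to1$, the sample size equals $n_0+n'\le n$ with probability tending to one. Finally, $n'/n\to1$ and $\operatorname{Var}_{\vartheta_n}(a^\top\xi_1)\to\sigma^2$, so \eqref{glue} and Lemma \ref{lem5}(ii) give $\beta_n(\vartheta_n)\to\Phi(z_\alpha+h/\sigma)$. \hfill$\Box$

\setlength{\bibsep}{2pt}
\end{document}
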